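# Near-optimal outbreak monitoring with imperfect swabs: a sharp budget threshold against all adaptive policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Hospitals can look for outbreaks by swabbing people and locations at rates fitted to simulated cascades. Real swabs give false positives and false negatives, so a hospital might do far better by letting each result decide where to swab next. We determine how much extra budget an efficient method needs to match every such policy. We assume that swab errors are independent with known rates, that a site can be retested on the same day, and that the budget limits the expected daily cost when there is no outbreak.

The answer is an explicit constant $\kappa$ of the assay, which is below 2 for 80% sensitivity and 95% specificity. As the allowed false alarm probability tends to zero, rates from a convex program and a retesting rule that never leaves the site match the best adaptive policy with $\kappa$ times its budget. This holds for any list of cascades, and for the probability of a miss, the time of detection and the number of cases. With any smaller budget factor, it is NP-hard to come within any constant of the optimum. For infections that persist, we also give guarantees with one swab per site per day, and under a large enough hard daily cap with a common assay.

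## Author summary

After a doubtful swab, should a hospital test the patient's contacts, revise its whole schedule, or test the same patient again? When errors are independent and the aim is to raise a reliable alarm, we prove that retesting is enough, at the price of a modest increase in budget. We identify that increase and show that efficient methods cannot in general manage with less.

## Introduction

Adhikari, Lewis, Vullikanti, Jiménez and Prakash [1] proposed to monitor healthcare acquired infections by giving each person and location a daily swabbing rate. They chose the rates from simulated *C. difficile* cascades and gave a $(1-1/e)$-approximation for the probability of detection. They gave no guarantee for the detection time or the number of cases. They also assumed perfect swabs, and noted that their results therefore describe a best case.

Dropping this assumption changes the problem. With perfect swabs the first positive result ends the search, so a schedule fixed in advance loses nothing. With imperfect swabs, every result changes the probability of every cascade. The best policy may trace contacts or combine weak evidence from many sites. It is then unclear whether rates are a good class of policies at all.

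Earlier guarantees for sensor selection do not cover false positives. They include the greedy method of Leskovec et al. [2] and the algorithm of Heavey et al. [3], which approximates the minimum delay within $O(\log n)$ using $O(\log^2 n)$ times the budget. Cohen et al. [4] showed that memoryless probing, optimized by a convex program, is within a factor two of any schedule for failures that do not spread; see also [5]. The exponential objective that we minimize is classical in search theory [6].

False positives are central in sequential change detection. Our retesting rule is one cycle of Page's CUSUM test [7]. It has been used to search many streams [8] and to detect a change under a sampling constraint [9, 10]. The optimality results in [9–12] fix the streams and let the false alarm rate tend to zero, so that the time to find an affected stream is a lower-order term. In a hospital with thousands of sites, that time is the main quantity to be optimized.

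Here we compare rates with all adaptive policies, for arbitrary cascades and any number of sites. Theorem 1 shows that a budget factor tending to $\kappa$ suffices. Theorem 2 shows that $\kappa$ is the exact threshold for efficient computation. The constant $1/\kappa$ is the overshoot constant of sequential analysis [13, 14]; we know of no earlier result in which it is a threshold of NP-hardness. Theorems 3 and 4 add operational limits on swabbing.

We borrow several tools. Bounding an adaptive policy through its behavior under the null hypothesis follows [15], and the bound on confirmation time follows [16]. The reduction uses Feige's partition construction [17] and the label cover problem as stated by Barman, Fawzi and Fermé [18], who found tight ratios for non-adaptive coverage. The main new step is to control policies that gather evidence adaptively across sites.

## Materials and methods

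### Cascades and swabs

Let $V$ be a set of *sites* (people or locations), monitored on days $1,\dots,H$. A *cascade* $i$ has a start day $t_i$ and a set $I_i\subseteq V\times\{t_i,\dots,H\}$ of pairs $(v,t)$ such that $v$ is infected on day $t$. This set is arbitrary, so it can come from any disease model and mobility log. A cascade is *persistent* if every infected site stays infected until day $H$.

A swab of $v$ costs $c_v>0$. It is positive with probability $p_v$ if $v$ is infected and $f_v$ otherwise, where $0<f_v<p_v<1$. We call $(p_v,f_v)$ the *assay* of $v$. Given the cascade, all results are independent. We write $P_i$ for probabilities under cascade $i$, and $P_0,E_0$ for probabilities and expectations when nothing is infected.

### Policy and rate selection

A *policy* repeatedly takes a swab, ends the current day, or raises an alarm and stops. It may use all earlier results and private randomness, and it takes finitely many swabs almost surely. Let $T$ be the day of the alarm, with $T=\infty$ if there is none.

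A *$(B,\alpha)$-policy* is one whose expected cost on each day under $P_0$ is at most $B$, and for which $P_0(T\le H)\le\alpha$.

We are given a list of cascades with probabilities $q_i$ and weights $w_i(t)\ge0$. The *loss* of a policy is

$$\sum_i q_i\sum_{t=0}^{H}w_i(t)\,P_i(T>t).$$

Three choices of weights give the quantities studied in [1]. Weights not mentioned are zero.

- **Probability of a miss:** $w_i(H)=1$.
- **Detection time, capped at the horizon:** $w_i(t)=1$ for $t_i-1\le t<H$.
- **Number of cases up to the alarm:** $w_i(t)$ is the number of new infections on day $t+1$.

**Problem 1.** *Find a $(B,\alpha)$-policy of minimum loss.*

We denote the infimum of the loss by $\mathrm{OPT}(B,\alpha)$.

### Our methods

Fix an assay $(p,f)$. A positive result scores $\ln(p/f)$. A negative result scores $-\ell$, where $\ell=\ln\frac{1-f}{1-p}$. Let $S_k$ be the total score of $k$ results, and let

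$$N=\min\{k\ge1:S_k\le0\}.$$

Let $Q_0$ and $Q_1$ be the laws of an infinite sequence of results from a clean and an infected site. Define

$$D=-E_{Q_0}S_1,\qquad \mu=E_{Q_0}N,\qquad s=Q_1(N=\infty),\qquad J=\frac s\mu,\qquad \kappa=\frac DJ .$$

Thus $D$ is the Kullback–Leibler information in one swab of a clean site. The number $J$ is the success probability of retesting until the score is no longer positive, divided by its cost on a clean site.

**Lemma 1.** *For every assay, $1<\kappa\le \ell/(1-e^{-\ell})$.*

**Table 1. Upper bounds on $\kappa$ from Lemma 1.**

| Sensitivity $p$ | Specificity $1-f$ | $\kappa$ is at most |
|---|---|---|
| 0.30 | 0.95 | 1.17 |
| 0.50 | 0.90 | 1.33 |
| 0.80 | 0.95 | 1.98 |
| 0.90 | 0.95 | 2.52 |

We treat these constants as given. They can be computed from the geometrically convergent series [14, Chapter VIII]

$$\ln\mu=\sum_{k\ge1}\frac{Q_0(S_k>0)}k,\qquad \ln s=-\sum_{k\ge1}\frac{Q_1(S_k\le0)}k .$$

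A *rate vector* $\mathbf r$ assigns a number $\mathbf r[v,t]\ge0$ to each site and day. Algorithm 1 turns it into a policy. The sites to be visited are drawn without reference to any result.

**Algorithm 1** RateRetest

```
Require: rate vector r, false alarm probability α'
1: Let m = Σ_{v,t} r[v,t]/μ_v and A = ln((1+m)/α')
2: for each day t and each site v do
3:    Launch a Poisson number of probes on v, with mean r[v,t]/μ_v
4:    for each probe do
5:       Swab v until this probe's total score is ≤ 0 or ≥ A
6:       if the score is ≥ A then raise the alarm and stop
```

Define

$$\Lambda_i^J(\mathbf r,t)=\sum_{(v,u)\in I_i,\ u\le t}J_v\,\mathbf r[v,u],$$

and define $\Lambda_i^D$ in the same way with $D_v$ in place of $J_v$.

**Lemma 2.** *Under $P_0$, RateRetest takes at most $\mathbf r[v,t]$ swabs of $v$ on day $t$ in expectation, and raises an alarm with probability at most $\alpha'$. For every cascade and day,*

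$$P_i(T>t)\le\exp\big(-\Lambda_i^J(\mathbf r,t)\big).$$

For a budget $B'$, we therefore select the rates by the convex program

$$\text{minimize } F(\mathbf r)=\sum_{i,t}q_i\,w_i(t)\,e^{-\Lambda^J_i(\mathbf r,t)}\quad\text{subject to}\quad \mathbf r\ge0,\ \ \sum_v c_v\,\mathbf r[v,t]\le B'\ \text{ for all } t. \tag{1}$$

Every adaptive policy obeys a lower bound of the same form. Let $\gamma(\alpha)=(1-\alpha)\,\alpha^{\alpha/(1-\alpha)}$, which tends to 1 as $\alpha\to0$.

**Lemma 3.** *Consider any $(B,\alpha)$-policy with $0<\alpha\le1/2$. Let $\mathbf x[v,t]$ be its expected number of swabs of $v$ on day $t$ under $P_0$. For every cascade and day,*

$$P_i(T>t)\ge\gamma(\alpha)\exp\big(-\Lambda_i^D(\mathbf x,t)/(1-\alpha)\big).$$

All proofs are in S1 Text.

## Results

### Quality of the rates against all adaptive policies

**Theorem 1.** *Let $0<\alpha\le1/2$ and $0<\alpha'<1$. Put $\kappa=\max_v\kappa_v$ and $B'=\kappa B/(1-\alpha)$.*

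*(a) For every $(B,\alpha)$-policy $\sigma$ there is a rate vector for which RateRetest is a $(B',\alpha')$-policy and, for all cascades $i$ and days $t$ simultaneously,*

$$P_i^{\mathrm{RateRetest}}(T>t)\le P_i^{\sigma}(T>t)/\gamma(\alpha).$$

*(b) For any list of cascades, any weights and any $\varepsilon>0$, program (1) yields in polynomial time a $(B',\alpha')$-policy with loss at most $(1+\varepsilon)\,\mathrm{OPT}(B,\alpha)/\gamma(\alpha)$.*

For example, $1/\gamma(0.001)<1.01$. The factors do not depend on the number of sites, the horizon or the cascades. The budget does not depend on $\alpha'$, which can be arbitrarily small.

The theorem covers two further features of the setting in [1].

**Constant rates.** Suppose that the cascades and their weights are obtained from base patterns by a uniformly random shift of $0,\dots,M-1$ days. Then part (b) holds with rates that are the same every day, after multiplying $B'$ by $H/M$.

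**Contamination levels.** Suppose that the sensitivity at an infected site takes one of finitely many known values, chosen by the cascade. If probes are launched for each level $j$, the theorem holds with $\kappa$ replaced by $\max_v\sum_j\kappa_{v,j}$.

### The budget factor cannot be lowered

**Theorem 2.** *Fix an assay, a number $1\le\beta<\kappa$, a constant $C\ge1$, and one of the three losses above. For every sufficiently small fixed $\alpha>0$, it is NP-hard to distinguish, given an instance and a number $\theta$, between*

$$\mathrm{OPT}(B,\alpha)\le\theta\qquad\text{and}\qquad \mathrm{OPT}(\beta B,\alpha)>C\theta .$$

*This holds when all sites have this assay and unit cost. Consequently, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm running in expected polynomial time implements, on every instance, a $(\beta B,\alpha)$-policy with loss at most $C\cdot\mathrm{OPT}(B,\alpha)$.*

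Theorems 1 and 2 give a sharp transition as $\alpha\to0$. Above $\kappa$ times the budget, an efficient method essentially attains the optimum. Below it, no efficient method attains any constant approximation, however it adapts.

### Time of detection with one swab per site per day

Retesting on the same day may be impractical. In the *daily version* of RateRetest, probes launched on a site wait in a queue. The first probe in each queue receives one swab per day.

**Theorem 3.** *For each $\varepsilon>0$ there is an integer $g=O(1+A)$ with the following property. The implied constant depends only on $\varepsilon$ and the assays. For every persistent cascade and every $t\le H-g$, the daily version satisfies*

$$P_i(T>t+g)\le\exp\big(-\Lambda_i^J(\mathbf r,t)\big)+\varepsilon .$$

*Its false alarm probability is at most $\alpha'$. Under $P_0$, its expected cost up to any day $t$ is at most $\sum_{u\le t}\sum_v c_v\mathbf r[v,u]$.*

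With the rates of Theorem 1(a), the right side is at most $P_i^\sigma(T>t)/\gamma(\alpha)+\varepsilon$. The daily version thus trails any adaptive policy by logarithmically many days, up to this error, even if that policy retests without restriction.

### Time of detection under a daily cap

Now suppose that laboratory capacity is limited in every outcome, including during an outbreak. The same factor $\kappa$ suffices, and the lag falls to two days.

**Theorem 4.** *Suppose all sites share one assay, and let $0<\varepsilon\le1$. There are $\alpha_0>0$ and $C$, depending only on $\varepsilon$ and the assay, such that the following holds when $\alpha\le\alpha_0$ and $B\ge C\ln(2H)$.*

*Let $\sigma$ be any policy that never takes more than $B$ swabs a day and has false alarm probability at most $\alpha$. Then a version of RateRetest never takes more than $\lceil(1+\varepsilon)\kappa B\rceil$ swabs a day, has false alarm probability at most $\alpha$, and satisfies*

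$$P_i^{\mathrm{RateRetest}}(T>t+2)\le P_i^\sigma(T>t)+\varepsilon$$

*for all persistent cascades $i$ and all $t\le H-2$.*

## Discussion

These results support the choice of rates in [1] in a setting where much richer policies are available. Tracing contacts and combining evidence across sites can save essentially no more than a factor $\kappa$ in the budget needed to raise an alarm. They remain important for controlling the outbreak afterwards.

By Lemma 1, $\kappa$ tends to 1 as $\ell\to0$. For weak assays and small $\alpha$, a convex program therefore solves the adaptive problem with almost no extra budget. The computational difficulty comes from the size of the evidence in a single negative result.

The main limitation is independence. A site that repeatedly tests positive for reasons unrelated to an outbreak is outside our model, and swabbing its contacts may then be essential. Theorem 2 is a worst-case statement with artificial cascades, and we prove it only for the expected budget of Problem 1. We have not run experiments on hospital data.

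## Conclusion

With independent swab errors and rare false alarms, outbreak monitoring has an exact budget threshold for efficient computation. The threshold depends only on the assay. It is attained by choosing rates from a convex program and retesting each site on its own.

## Supporting information

### S1 Text. Proofs

We call an infinite sequence of independent results a *tape*. Put $L_k=e^{S_k}$. This is the likelihood ratio of $Q_1$ to $Q_0$, so it is a $Q_0$-martingale and $Q_0(\sup_kL_k\ge y)\le1/y$.

Let $\rho=\sqrt{pf}+\sqrt{(1-p)(1-f)}<1$. Markov's inequality applied to $L_k^{1/2}$ and $L_k^{-1/2}$ gives

$$Q_0(N>k)\le\rho^k,\qquad Q_1(S_k<A)\le e^{A/2}\rho^k. \tag{2}$$

A change of measure gives, for every $\phi\ge0$,

$$E_{Q_1}[\phi(N);N<\infty]=E_{Q_0}[\phi(N)L_N]\le E_{Q_0}\phi(N). \tag{3}$$

#### A. Proofs of Lemmas 1–3 and Theorem 1

**Proof of Lemma 1.** Under $Q_0$, let $Y=-S_N\in[0,\ell]$. The equality in (3) with $\phi=1$ gives $s=E[1-e^{-Y}]$. Wald's identity gives $D\mu=EY$. Hence $\kappa=EY/E[1-e^{-Y}]$. For $0<y\le\ell$ we have $(1-e^{-\ell})y/\ell\le1-e^{-y}<y$, and $Y>0$ with positive probability. ∎

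**Proof of Lemma 2.** Under $P_0$ a probe on $v$ uses at most $\mu_v$ swabs in expectation. It reaches $A$ with probability at most $e^{-A}$, and $me^{-A}\le\alpha'$.

Give each probe its own tape. Call a probe *decisive* if its site is infected at launch and its $Q_1$ tape has $N=\infty$. Since $S_k\to\infty$ almost surely under $Q_1$, a decisive probe reaches $A$. By Poisson thinning, the number of decisive probes launched by day $t$ is Poisson with mean $\Lambda_i^J(\mathbf r,t)$. ∎

The following inequality is used in all our lower bounds.

**Lemma 4.** *Let $Z>0$ satisfy $EZ\le1$, let $\ln Z$ be integrable, and suppose $E[-\ln Z]\le x$. If an event $G$ has probability at least $1-\delta$, where $0<\delta\le1/2$, then*

$$E[Z;G]\ge\gamma(\delta)\,e^{-x/(1-\delta)}.$$

*Proof.* Put $a=P(G^c)$ and $y=E[Z;G]$, and let $\mathsf h$ be the binary entropy in nats. Apply Jensen's inequality on $G$ and on $G^c$, and use $E[Z;G^c]\le1$. This gives

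$$x\ge(1-a)\ln\frac{1-a}{y}+a\ln a=(1-a)\ln\frac1y-\mathsf h(a).$$

Since $x\ge0$ and $a\le\delta\le1/2$, we get $\ln(1/y)\le(x+\mathsf h(\delta))/(1-\delta)$. Finally, $e^{-\mathsf h(\delta)/(1-\delta)}=\gamma(\delta)$. ∎

**Proof of Lemma 3.** Let $Z$ be the likelihood ratio of $P_i$ to $P_0$ for the history up to the end of day $t$. Then $\ln Z$ is the total score of the swabs taken on pairs $(v,u)\in I_i$ with $u\le t$. Under $P_0$, each such swab has conditional mean score $-D_v$. Scores are bounded and the expected number of swabs is finite, so

$$E_0[-\ln Z]=\Lambda_i^D(\mathbf x,t). \tag{4}$$

Apply Lemma 4 with $G=\{T>t\}$, using $P_i(G)=E_0[Z;G]$. ∎

**Proof of Theorem 1.** Given $\sigma$, take $\mathbf x$ from Lemma 3 and set $\mathbf r[v,t]=\kappa_v\mathbf x[v,t]/(1-\alpha)$. This vector is feasible in (1), and

$$\Lambda_i^J(\mathbf r,t)=\Lambda_i^D(\mathbf x,t)/(1-\alpha).$$

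Lemmas 2 and 3 give (a). They also show that the minimum of (1) is at most $\mathrm{OPT}(B,\alpha)/\gamma(\alpha)$.

If $F$ is identically zero there is nothing more to prove. Otherwise $\ln F$ is convex, and its partial derivatives are at most 1 in absolute value. The ellipsoid method minimizes it to additive error $\ln(1+\varepsilon)$ in polynomial time. The loss of RateRetest is at most $F(\mathbf r)$, which proves (b).

For constant rates, put $\bar{\mathbf r}[v]=M^{-1}\sum_t\mathbf r[v,t]$. Its daily cost is at most $B'H/M$. The average of $\mathbf r[v,\cdot]$ over any $M$ consecutive days is at most $\bar{\mathbf r}[v]$. Jensen's inequality over the shift therefore gives $F(\bar{\mathbf r})\le F(\mathbf r)$.

For contamination levels, (4) holds with the value of $D$ for the true level of each infected pair. Use the rate $\kappa_{v,j}\mathbf x[v,t]/(1-\alpha)$ for probes scored according to level $j$. In Lemma 2, count as decisive only probes scored for the true level. The argument is otherwise unchanged. ∎

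#### B. Proof of Theorem 2

We first show that no stopping rule gains more than about $J$ per swab, once positive evidence is charged against it.

**Lemma 5.** *For every $\eta>0$ there is $K\ge1$ such that every stopping time $\tau\ge0$ of finite mean satisfies, under $Q_0$,*

$$E[1-\min(L_\tau,K)]\le(J+\eta)\,E\tau .$$

*The filtration may include information independent of the tape.*

*Proof.* A *round* lasts until the score is first at or below its value at the start of the round. Successive rounds are independent and identically distributed. A round has mean length $\mu$ and multiplies $L$ by a factor $e^{-Y}$ with $E[1-e^{-Y}]=s$.

*Step 1: $1\le\tau\le N$.* On $\{\tau<N\}$, divide the tape after $\tau$ into rounds. Time $N$ is the end of one of them, say the $\nu$-th. Each of these $\nu$ rounds starts with $L>1$, so

$$L_\tau-L_N\ge\sum_{j\le\nu}(1-e^{-Y_j}).$$

Two applications of Wald's identity give

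$$E[L_\tau-L_N\mid\mathcal F_\tau]\ge s\,E[\nu\mid\mathcal F_\tau]=J\,E[N-\tau\mid\mathcal F_\tau].$$

The inequality between the outer terms also holds on $\{\tau=N\}$. Moreover $\min(L_\tau,K)\ge L_N$ always, and $E[1-L_N]=J\mu$. Hence

$$\begin{aligned}
E[1-\min(L_\tau,K)]&=J\mu-E[\min(L_\tau,K)-L_N]\\
&\le J\mu-J\,E[N-\tau;\,L_\tau\le K]\\
&\le J\,E\tau+J\,E[N;\,\sup\nolimits_kL_k>K].
\end{aligned}$$

The last event has probability at most $1/K$, and $N$ is integrable. Choose $K$ so that the last term is at most $\eta$. Since $E\tau\ge1$, the claim follows in this case.

*Step 2: general $\tau$.* Let $0=N_0<N_1<\cdots$ be the ends of the rounds from time zero. On $\{\tau>N_{j-1}\}$ put

$$\tau_j=\min(\tau,N_j)-N_{j-1},\qquad U_j=L_{\min(\tau,N_j)}/L_{N_{j-1}}.$$

We have $L_{N_{j-1}}\le1$, and $y\min(U,K)\le\min(yU,K)$ for $y\le1$. Telescoping over the completed rounds gives

$$1-\min(L_\tau,K)\le\sum_{j\ge1}\mathbf 1\{\tau>N_{j-1}\}\,L_{N_{j-1}}\big(1-\min(U_j,K)\big).$$

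The absolute values of the terms sum to at most $K\tau$, so we may take expectations term by term. Apply Step 1 conditionally on $\mathcal F_{N_{j-1}}$, and use $L_{N_{j-1}}\le1$. The $j$-th expectation is then at most $(J+\eta)E[\tau_j;\tau>N_{j-1}]$. These bounds sum to $(J+\eta)E\tau$. ∎

**The hard problem.** We use the following result [18, Proposition 3.2]. For every integer $h\ge2$ and every $\delta>0$, there is a constant $R$ for which the next problem is NP-hard.

The input is a regular $h$-uniform hypergraph $(W,\mathcal E)$, a label set $\Sigma$, and maps $\pi_{e,w}:\Sigma\to[R]$ for $w\in e\in\mathcal E$. A labeling $\lambda:W\to\Sigma$ gives vertex $w$ the value $\pi_{e,w}(\lambda(w))$ on edge $e$. One must distinguish two cases.

- **Yes:** for some labeling, all $h$ values agree on every edge.
- **No:** for every labeling, at most a fraction $\delta$ of the edges have two equal values.

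**Parameters.** Since $\beta<D/J$, we can choose $0<\eta\le1/2$ with

$$\zeta:=\frac{\beta(J+2\eta)}{(1-\eta)D}<1 .$$

Choose an integer $k\ge2$ so large that

$$m_*:=\gamma(\eta)\,e^{-\zeta(\ln k+\ell+D)}>3C/k .$$

Put $y_0=\lceil(\ln k+\ell)/D\rceil$ and $y=\beta y_0$. Take $K$ from Lemma 5 and an integer $h\ge\max(2,K^2/\eta)$. Finally, put $n_*=3yh/\eta$ and $\delta=\eta/(3n_*^2)$, and let $\alpha\le\eta/3$. All of these are constants.

**The instance.** The sites are the pairs $(w,b)\in W\times\Sigma$, and $B=y_0|W|$. For an edge $e=(w_1,\dots,w_h)$, define the *group* $(j,z)$ to consist of the sites $(w_j,b)$ with $\pi_{e,w_j}(b)=z$.

A cascade is given by a uniform edge $e$ and a uniform map $\xi:[R]\to[h]$. It starts on day 1 and infects the groups $(\xi(z),z)$, for $z\in[R]$, on that day only. There are $|\mathcal E|h^R$ cascades, so the instance has polynomial size. Below, $P$ averages over the cascade.

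**Yes case.** On day 1, swab each site $(w,\lambda(w))$ until its score is at most $-\ln k$, or until it reaches $\ln(|W|/\alpha)$. Raise the alarm in the latter case.

By Wald's identity, each site takes at most $(\ln k+\ell)/D\le y_0$ swabs in expectation under $P_0$. The false alarm probability is at most $\alpha$. So this is a $(B,\alpha)$-policy.

If $z$ is the common value on $e$, the cascade infects the chosen site of $w_{\xi(z)}$. By a change of measure, that site falls to $-\ln k$ with probability at most $1/k$. Thus

$$P(T>1)\le1/k. \tag{5}$$

**No case.** Take any $(\beta B,\alpha)$-policy and any day $t\ge1$. Run the policy under $P_0$ and independently draw a uniform edge $e$. Let $E$ and $\Pr$ refer to this joint experiment.

Let $n_{jz}$ be the number of day-1 swabs in group $(j,z)$. Let $Z_{jz}$ be the exponential of their total score, and let $n_e=\sum_{j,z}n_{jz}$. By regularity, $En_e\le h\beta B/|W|=hy$.

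The likelihood ratio of cascade $(e,\xi)$ is $\prod_zZ_{\xi(z),z}$. Averaging over $\xi$ gives

$$P(T>t)=E\Big[\prod_{z}\Big(1+\sum_j\frac{Z_{jz}-1}h\Big);\ T>t\Big]. \tag{6}$$

We compare the product in (6) with

$$Z=\prod_{j,z}\Big(1+\frac{Z_{jz}-1}h\Big).$$

For fixed $e$, this is the averaged likelihood ratio when each group is infected independently with probability $1/h$. Therefore $EZ\le1$. Also $|\ln Z|$ is at most a constant times $n_e$, so it is integrable.

Put $u=(\min(Z_{jz},K)-1)/h$. Then $u\ge-1/2$, so $\ln(1+u)\ge u-u^2$. Also $u^2\le K^2/h^2\le\eta/h$, and $u=0$ when $n_{jz}=0$. Hence

$$-\ln\Big(1+\frac{Z_{jz}-1}h\Big)\le\frac{1-\min(Z_{jz},K)+\eta\,n_{jz}}h .$$

For fixed $e$, we may read all day-1 results in each group from a single $Q_0$ tape. Then $n_{jz}$ is a stopping time for its tape, given all other results and the policy's randomness. Lemma 5 applies to each group. Summing over groups gives

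$$E[-\ln Z]\le(J+2\eta)\,En_e/h\le(J+2\eta)\,y. \tag{7}$$

Say that $e$ has a *collision* if two groups $(j,z)$ and $(j',z)$ with $j\ne j'$ were both swabbed on day 1. Without a collision, the product in (6) equals $Z$.

To bound collisions, fix the run of the policy. Label each vertex independently by a uniform choice among its labels swabbed on day 1, or arbitrarily if there are none. An edge with a collision and $n_e\le n_*$ receives two equal values with probability at least $n_*^{-2}$. In the No case, such edges therefore form a fraction at most $\delta n_*^2=\eta/3$.

Markov's inequality gives $\Pr(n_e>n_*)\le\eta/3$. Also $\Pr(T\le t)\le\eta/3$. So the event $G$ that $T>t$ and $e$ has no collision has probability at least $1-\eta$. By (6), (7) and Lemma 4,

$$P(T>t)\ge E[Z;G]\ge\gamma(\eta)\,e^{-\zeta Dy_0}\ge m_*>3C/k. \tag{8}$$

**The three losses.** We apply (5) and (8).

- For the probability of a miss, take $H=1$. The loss is at most $1/k$ in the Yes case, and at least $m_*>3C/k$ in the No case.
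- For the detection time, take $H=k+1$. The loss is at most 2 in the Yes case, and at least $km_*>3C$ in the No case.
- For the number of cases, let $n=|W||\Sigma|$ and $H=2$. Add $kn$ sites that every cascade infects on day 2. They do not affect the argument for $t=1$. The loss is at most $2n$ in the Yes case, and at least $knm_*>3Cn$ in the No case.

This proves NP-hardness. In each case the gap is a constant fraction of the range of the loss. A constant number of simulated runs of an algorithm as in the theorem would thus distinguish Yes from No with bounded error. ∎

#### C. Proof of Theorem 3

The claims on cost and false alarms follow as in Lemma 2, because queueing only postpones swabs.

Condition on the launches. List, in order, the probes launched on infected sites by day $t$. By persistence, each reads only its $Q_1$ tape. They are decisive independently, each with probability at least $s_*=\min_vs_v$. Choose $j_0$ with $(1-s_*)^{j_0}\le\varepsilon/2$.

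Call the $j$-th probe *stalled* if its site is swabbed on each of the $g$ days starting with its launch day, and no alarm occurs by the last of those days.

Until an alarm, each swab with score $X$ changes the score of the site's current probe from $a\ge0$ to $\max(0,a+X)\ge a+X$. Here a new probe has score zero. Stalling therefore requires $g$ fresh results from an infected site to have total score below $A$. By (2), this has probability at most $e^{A/2}\rho_*^g$, where $\rho_*=\max_v\rho_v$.

A decisive probe never leaves its queue before an alarm, so its site is swabbed every day. Hence $T>t+g$ implies one of the following:

- no listed probe is decisive;
- the first decisive probe has index above $j_0$;
- one of the first $j_0$ probes is stalled.

Averaging over the launches gives

$$P_i(T>t+g)\le e^{-\Lambda_i^J(\mathbf r,t)}+\varepsilon/2+j_0e^{A/2}\rho_*^g .$$

Take $g=\big\lceil(A/2+\ln(2j_0/\varepsilon))/\ln(1/\rho_*)\big\rceil$. ∎

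#### D. Proof of Theorem 4

Let $D^+=E_{Q_1}S_1>0$. Put

$$g=\Big\lfloor\frac{(1-\varepsilon/4)\ln(1/\alpha)}{BD^+}\Big\rfloor,\qquad t_0=\max(0,t-g).$$

Let $\mathbf x$ be the expected swab counts of $\sigma$ under $P_0$. Put $\mathbf r=\kappa\mathbf x$ and $\Lambda=\Lambda_i^D(\mathbf x,t_0)=\Lambda_i^J(\mathbf r,t_0)$. We prove

$$P_i^\sigma(T>t)\ge e^{-\Lambda}-\varepsilon/2,\qquad P_i^{\mathrm{RateRetest}}(T>t+2)\le e^{-\Lambda}+\varepsilon/2 .$$

Implied constants below depend only on $\varepsilon$ and the assay.

**Lower bound.** Let $\mathcal F$ be the history up to the end of day $t_0$. For $0<\eta\le1/2$, define

$$G=\{P_0(T\le t\mid\mathcal F)\le\alpha/\eta\}.$$

Markov's inequality gives $P_0(G)\ge1-\eta$. By (4) and Lemma 4, $P_i(G)\ge\gamma(\eta)e^{-\Lambda/(1-\eta)}$. This bound tends to $e^{-\Lambda}$ uniformly in $\Lambda\ge0$ as $\eta\to0$. Fix $\eta$ so that $P_i(G)\ge e^{-\Lambda}-\varepsilon/4$.

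Let $S'$ be the log-likelihood ratio of $P_i$ to $P_0$ for the swabs on days $t_0+1,\dots,t$. There are at most $gB$ such swabs. Under $P_i$, each contributes a bounded amount with conditional mean at most $D^+$. These means sum to at most $(1-\varepsilon/4)\ln(1/\alpha)$.

Put $a=(1-\varepsilon/8)\ln(1/\alpha)$. Chebyshev's inequality for the martingale part of $S'$ gives

$$P_i(S'>a\mid\mathcal F)=O\big(1/\ln(1/\alpha)\big).$$

On $G$, a change of measure gives

$$P_i(T\le t,\ S'\le a\mid\mathcal F)\le e^a\alpha/\eta=\alpha^{\varepsilon/8}/\eta .$$

For small $\alpha_0$ these two terms total at most $\varepsilon/4$. This proves the lower bound.

**The capped policy.** Put $B'=\lceil(1+\varepsilon)\kappa B\rceil$ and $d=\varepsilon\kappa B/2$. Launch probes as in Algorithm 1 with $\alpha'=\alpha$. Run them one at a time, in a fixed order of sites, until the day's $B'$ swabs are used.

At the end of the day, discard all unfinished probes except one that has already used at least $d$ swabs. That probe continues first on the next day. The false alarm bound of Lemma 2 still holds. Since $\sum_v\mathbf r[v,u]\le\kappa B$ for every day $u$, we have $m\le\kappa BH$.

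**Upper bound.** If $t<g$, then $\Lambda=0$ and there is nothing to prove. So let $t_0=t-g$.

Let $\Theta$ be the first day on which a decisive probe is launched. Then $P_i(\Theta>t_0)=e^{-\Lambda}$. The *length* of a non-decisive probe is the value of $N$ on the tape for its site's status at launch. By Poisson thinning, the non-decisive probes and their lengths are independent of $\Theta$. We exclude three events.

1. *Some non-decisive probe has length at least $d$.* By (2) and (3), this has probability at most $\kappa BH\rho^{d-1}$.

2. *The non-decisive probes of day $\Theta$ have total length above $\kappa B+d$.* By (3), this compound Poisson sum has mean at most $\kappa B$ and variance $O(B)$. The probability is $O(1/B)$ by Chebyshev's inequality.

3. *The first decisive probe has $S_k<A$ on its tape, where $k=(g+2)B'$.* For large $C$ we have
$$kD^+\ge(1-\varepsilon/4)(1+\varepsilon)\ln(1/\alpha)+B'D^+\ge(1+\varepsilon/2)A,$$
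because $A\le\ln(1/\alpha)+\ln(1+\kappa BH)$ and $B\ge C\ln(2H)$. The probability is at most $Q_1(S_k<A)/s$, which is $O(1/k)=O(1/B)$ by Chebyshev's inequality.

For large $C$, these three probabilities total at most $\varepsilon/2$.

Suppose that none of the three events occurs, that $\Theta\le t_0$, and that no other probe raises the alarm first. No probe is carried into day $\Theta$. The first decisive probe starts after at most $\kappa B+d$ swabs, which leaves it at least $d$ swabs that day.

It is therefore carried over and receives all the swabs on the following days. By persistence it keeps reading its $Q_1$ tape. It reaches $A$ by day $\Theta+g+2\le t+2$. ∎

## References

1. Adhikari B., Lewis B., Vullikanti A., Jiménez J. M., and Prakash B. A., "Fast and near-optimal monitoring for healthcare acquired infection outbreaks," *PLoS Computational Biology*, vol. 15, e1007284, 2019.
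2. Leskovec J., Krause A., Guestrin C., Faloutsos C., VanBriesen J., and Glance N., "Cost-effective outbreak detection in networks," in *KDD*, 2007.
3. Heavey J., Cui J., Chen C., Prakash B. A., and Vullikanti A., "Provable sensor sets for epidemic detection over networks with minimum delay," in *AAAI*, 2022.
4. Cohen E., Hassidim A., Kaplan H., Mansour Y., Raz D., and Tzur Y., "Probe scheduling for efficient detection of silent failures," arXiv:1302.0792.
5. Mahmoody A., Kornaropoulos E. M., and Upfal E., "Optimizing static and adaptive probing schedules for rapid event detection," arXiv:1509.02487.
6. Brown S. S., "Optimal search for a moving target in discrete time and space," *Operations Research*, vol. 28, 1980.
7. Page E. S., "Continuous inspection schemes," *Biometrika*, vol. 41, 1954.
8. Lai L., Poor H. V., Xin Y., and Georgiadis G., "Quickest search over multiple sequences," *IEEE Transactions on Information Theory*, vol. 57, 2011.
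9. Xu Q., Mei Y., and Moustakides G. V., "Optimum multi-stream sequential change-point detection with sampling control," *IEEE Transactions on Information Theory*, vol. 67, 2021.
10. Chaudhuri A., Fellouris G., and Tajer A., "Round robin active sequential change detection for dependent multi-channel data," arXiv:2403.16297.
11. Gopalan A., Lakshminarayanan B., and Saligrama V., "Bandit quickest changepoint detection," in *NeurIPS*, 2021.
12. Veeravalli V. V., Fellouris G., and Moustakides G. V., "Quickest change detection with controlled sensing," arXiv:2310.17223.
13. Lorden G., "Nearly-optimal sequential tests for finitely many parameter values," *Annals of Statistics*, vol. 5, 1977.
14. Siegmund D., *Sequential Analysis: Tests and Confidence Intervals*. Springer, 1985.
15. Arias-Castro E., Candès E. J., and Davenport M. A., "On the fundamental limits of adaptive sensing," *IEEE Transactions on Information Theory*, vol. 59, 2013.
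16. Lai T. L., "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Transactions on Information Theory*, vol. 44, 1998.
17. Feige U., "A threshold of ln n for approximating set cover," *Journal of the ACM*, vol. 45, 1998.
18. Barman S., Fawzi O., and Fermé P., "Tight approximation guarantees for concave coverage problems," arXiv:2010.00970.
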